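\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,mathpazo,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{problem}{Problem}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\on}{\operatorname{on}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\Gap}{\mathsf{GapSupport}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\title{A Sharp Sparsity Threshold for\\ Quantum Multimarginal Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
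\maketitle

\begin{abstract}
An optimal coupling of $m$ distributions on $n$ points can always be chosen with at most $mn-m+1$ atoms. Augustino et al.\ showed that, at any inverse-polylogarithmic accuracy, a quantum algorithm finds a near-optimal coupling of this size with $\widetilde O(\sqrt{Nn})$ queries to the $N=n^m$ costs. We ask how many of these atoms can be saved without losing the speedup, and prove that no constant fraction can. For every fixed $m\ge3$ and $\eta,\gamma>0$, there is an accuracy $\varepsilon=(\log n)^{-O(1)}$ at which returning at most $(m-\eta)n$ atoms requires $\Omega(N^{1-\gamma})$ quantum queries. This holds for uniform marginals and Boolean costs, even under the promise that a zero-cost coupling with only $n$ atoms exists. At inverse-polynomial accuracy the bound becomes $\widetilde\Omega(N)$. In particular, perfect matching in $m$-partite $m$-uniform hypergraphs has quantum query complexity $\widetilde\Theta(n^m)$ for every $m\ge3$, in contrast with $\widetilde\Theta(n^{3/2})$ for graphs. The construction also shows that the sparsest optimal coupling is NP-hard to approximate within $m-\eta$, so the factor $m$ achieved by any basic optimal solution is best possible.
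\end{abstract}

\section{Introduction}
Optimal transport has two classical formulations. Monge's sends each point to a single destination, while Kantorovich's allows the mass of a point to split. For two uniform distributions on $n$ points they have the same optimum, by Birkhoff's theorem. With three or more distributions they differ, and the amount of splitting becomes a parameter of the problem.

Multimarginal optimal transport (MOT) with $m$ uniform marginals $u_n$ and a cost tensor $C\in[0,1]^{[n]^m}$ is the linear program
\begin{equation}\tag{MOT}
 \min\bigl\{\langle C,X\rangle:\ X\ge0,\ \proj_a(X)=u_n\ \ \forall a\in[m]\bigr\},
\end{equation}
which has $N=n^m$ variables. The nonzero entries of a coupling $X$ are its \emph{atoms}. Every coupling has at least $n$ atoms, and those with exactly $n$ are the \emph{Monge couplings}. A basic optimal solution has at most $mn-m+1$. The number of atoms matters in applications. For example, it bounds the number of support points of the associated Wasserstein barycenter~\cite{ABM16,BP19}.

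Augustino et al.~\cite{ASA26} recently determined the query complexity of listing a near-optimal coupling. For fixed $m$ and inverse-polylogarithmic accuracy, it is $\widetilde\Theta(N)$ classically and $\widetilde\Theta(\sqrt{Nn})$ quantumly. Here tildes hide polylogarithmic factors in $n$. Their algorithm first produces $n\operatorname{polylog}(n)$ atoms and then reduces the list to $mn-m+1$ atoms at no extra asymptotic cost. How much further can the list be shortened when shorter solutions exist? The NP-hardness of finding a Monge solution does not answer this, because computation between queries is free. A Monge solution also has a certificate of only $n$ entries, and $\sqrt{Nn}$ is the cost of finding $n$ marked entries among $N$.

We show that the speedup disappears as soon as any constant fraction of the atoms is saved. Fix $m\ge3$ and $\eta,\gamma>0$, and promise the algorithm that a zero-cost Monge coupling exists. At a suitable inverse-polylogarithmic accuracy, listing a near-optimal coupling with $(m-\eta)n$ atoms takes $\Omega(N^{1-\gamma})$ quantum queries. With $mn-m+1$ atoms, the same task takes $\widetilde O(\sqrt{Nn})$. At inverse-polynomial accuracy our lower bound is $\widetilde\Omega(N)$, which matches reading the whole tensor. The same threshold governs classical polynomial time (Table~\ref{tab:results}).

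\begin{table}[t]
\caption{Listing a coupling of cost at most $\varepsilon$ when a zero-cost Monge coupling exists. Here $m\ge3$ and $\eta,\gamma>0$ are fixed, and $c$ is a sufficiently large constant depending on them.}
\label{tab:results}
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Atoms allowed & Accuracy $\varepsilon$ & Resource & Complexity & Reference\\
\midrule
$mn-m+1$ & $(\log n)^{-c}$ & Quantum queries & $\widetilde O(\sqrt{Nn})$ & \cite{ASA26}\\
$(m-\eta)n$ & $(\log n)^{-c}$ & Quantum queries & $\boldsymbol{\Omega(N^{1-\gamma})}$ & \textbf{Corollary~\ref{c:threshold}}\\
$(m-\eta)n$ & $n^{-c}$ & Quantum queries & $\boldsymbol{\widetilde\Theta(N)}$ & \textbf{Corollary~\ref{c:threshold}}\\
\midrule
$mn-m+1$ & $0$ & Classical time & Polynomial & Linear programming\\
$(m-\eta)n$ & $0$ & Classical time & \textbf{NP-hard} & \textbf{Theorem~\ref{t:np}}\\
\bottomrule
\end{tabular}
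\end{table}

The proof has two main parts. The first turns a tiny amount of forced splitting into nearly the maximum possible. We start from a linear system in which a short bit string, the \emph{seed}, cannot be entirely integral. An expander code spreads one fractional bit to a constant fraction of the positions of a codeword. Repeating the system inside each resulting piece of mass splits one unit into many pieces. These pieces then drive a rigid gadget whose only solutions are the mixtures of $m$ fixed perfect matchings. When all $m$ mixture weights are positive, the gadget uses $m$ atoms per point.

The second part builds a system for which a quantum algorithm cannot tell whether an integral seed exists. The seed selects a chain of large matchings in a dense hypergraph, and the system checks the parity of hidden bits along each strand of the chain. The difficulty is that marginal constraints can select vertices but not edges. We use a basic fact about quadratic transport: the only optimal way to couple a set with its translates is by translation. If we keep only the edges of one fixed quadratic cost, then choosing translated vertex sets determines the edges, and does so stably. This is a form of the Behrend and Ruzsa--Szemer\'edi constructions~\cite{Beh46,RS78,AMS12}. The resulting query problem is a relative of the shift-sum problem of Belovs and Rosmanis~\cite{BR18}, and we bound it by a direct Fourier argument.

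Section~\ref{s:prelim} states the decision problem and two facts about expanders. Section~\ref{s:embed} encodes linear systems as cost tensors. Section~\ref{s:amplify} proves the amplification result and NP-hardness, and Section~\ref{s:quantum} proves the quantum bounds. Section~\ref{s:comparison} relates them to earlier work, and Section~\ref{s:discussion} describes what remains open.

\section{Preliminaries}\label{s:prelim}
Throughout, $m\ge3$ is fixed, the marginals are uniform, and $C\in\{0,1\}^{[n]^m}$. Constants may depend on $m$. We identify $[m]$ with $\Z_m$ when convenient. The marginal error of a tensor $X\ge0$ is $E(X)=\sum_a\|\proj_a(X)-u_n\|_1$. Algorithms access $C$ through the standard entry oracle and must succeed with probability at least $2/3$.

The zeros of $C$ are the edges of an $m$-partite $m$-uniform hypergraph, whose perfect matchings correspond to the zero-cost Monge couplings. We call $C$ \emph{Monge-solvable} if there is such a matching. For $\varepsilon\ge0$ and $\eta\in(0,1)$, we call $C$ \emph{$(\varepsilon,\eta)$-diffuse} if every $X\ge0$ with $\langle C,X\rangle\le\varepsilon$ and $E(X)\le\varepsilon$ has more than $(m-\eta)n$ atoms.

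\begin{problem}[$\Gap(\varepsilon,\eta)$]
Given a tensor that is either Monge-solvable or $(\varepsilon,\eta)$-diffuse, decide which is the case.
\end{problem}

The next two lemmas are standard consequences of known expander constructions.

\begin{lemma}[Averaging along two permutations]\label{l:perm}
There is an absolute constant $h_0>0$ such that, for every $T\ge1$, some permutations $\sigma_1,\sigma_2$ of $[T]$ satisfy
\[
 h_0\sum_{i}|z_i-\bar z|\le\sum_{i}\sum_{r=1,2}|z_i-z_{\sigma_r(i)}|
\]
for all $z\in\mathbb R^T$, where $\bar z$ is a median of $z$. Cyclic shifts satisfy this with $1/T$ in place of $h_0$.
\end{lemma}
\begin{proof}
For two random permutations, the $4$-regular multigraph with edges $\{i,\sigma_r(i)\}$ has second eigenvalue at most $2\sqrt3+0.1<4$ with probability $1-o(1)$~\cite{Fri08}. Hence at least $h_0|U|$ edges leave every set $U$ with $|U|\le T/2$. A cycle has this property with $1/T$ in place of $h_0$, which also covers the finitely many small $T$. Apply the property to the sets $\{i:z_i>\theta\}$ for $\theta\ge\bar z$ and $\{i:z_i<\theta\}$ for $\theta\le\bar z$, and integrate over $\theta$.
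\end{proof}

\begin{lemma}[Expander code; cf.~\cite{SS96}]\label{l:code}
There are absolute constants $D\ge1$ and $\delta\in(0,1)$ with the following property. For every $\ell\ge2$, one can construct in polynomial time a power of two $R\in[2\ell,4\ell]$ and a family of at most $R/2$ \emph{checks} $J\subseteq[R]$, each of size at most $D$, such that:
\begin{enumerate}[label=(\roman*),nosep]
\item every $s\in\{0,1\}^\ell$ is a prefix of a word in $\{0,1\}^R$ with even weight on every check;
\item if $U\subseteq[R]$ and $|U|\le\delta R$, then at least half of the elements $r\in U$ have a check $J$ with $J\cap U=\{r\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Capalbo et al.~\cite{CRVW02} construct bipartite graphs with $R$ left vertices of constant degree $d_0$ and $R/4$ right vertices, in which every left set $U$ with $|U|\le\delta R$ has at least $3d_0|U|/4$ neighbors. At least $d_0|U|/2$ right vertices then receive exactly one edge from $U$, and these edges leave at least $|U|/2$ distinct vertices. Split each right vertex into as few pieces of degree at most $D=4d_0$ as possible, and take the neighborhoods of the pieces as checks. There are at most $R/4+R/4$ of them, and (ii) holds. The checks define a linear code of dimension at least $R/2\ge\ell$, so (i) holds after reordering the coordinates.
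\end{proof}

\section{Encoding linear systems in a cost tensor}\label{s:embed}
We describe hard instances by linear equations and convert them to tensors in one step. A \emph{system} $\cS$ is a list of equations in nonnegative variables, with repetitions allowed. A \emph{unit equation} says that a sum of distinct variables equals $1$. A \emph{balance equation} says that two such sums are equal, where either sum may be empty. A solution is \emph{Boolean} if every variable and both sides of every equation take values in $\{0,1\}$. For an assignment $w\ge0$, the \emph{error} of an equation is the absolute difference of its sides, and $\res(w)$ is the sum of all errors.

Each equation has a \emph{type} in $\Z_m$, and each variable is either \emph{direct} or \emph{wired}. A direct variable occurs in exactly $m$ equations, one of each type, always on the left. Distinct direct variables occur in distinct sets of equations. Wired variables are unrestricted. Variables are wired unless stated otherwise, and unspecified types are arbitrary. The \emph{size} of $\cS$ is
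\[
 |\cS|=\#\{\text{unit equations}\}+2m\,\#\{\text{balance equations}\}+(m-1)\,\#\{\text{occurrences of wired variables}\}.
\]
Direct variables do not contribute to the size, because they will become edges without needing new vertices. Wired variables will become all-or-nothing gadgets. These are the truth-setting gadgets of three-dimensional matching~\cite{GJ79}, connected along an expander as in~\cite{PY91}.

\begin{lemma}[Stable encoding]\label{l:embed}
Let $c_0=(m+1)(1+6/h_0)$. For every system $\cS$ and every $n\ge|\cS|$, there is a tensor $C[\cS]\in\{0,1\}^{[n]^m}$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item if $\cS$ has a Boolean solution, then $C[\cS]$ is Monge-solvable;
\item if $X\ge0$ satisfies $\langle C[\cS],X\rangle\le\varepsilon$ and $E(X)\le\varepsilon$, then some $w\ge0$ has $\res(w)\le c_0\varepsilon n$ and at most $|\supp X|/m$ positive direct variables.
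\end{enumerate}
\end{lemma}
\begin{proof}
Replace each balance equation $P=P'$ by two unit equations $P+z=1$ and $P'+z=1$ of the same type, where $z$ is a new wired variable. This preserves the size and the existence of a Boolean solution. The old error is at most the sum of the two new errors. We may therefore assume that all equations are unit equations.

\emph{Construction.} An equation $Q$ of type $a$ gets $m$ vertices $(Q,\iota)$, $\iota\in\Z_m$, with $(Q,\iota)$ in part $a+\iota$. A direct variable gets $m$ edges: for each $\iota$, the edge formed by the vertices $(Q,\iota)$ of its $m$ equations.

Consider a wired variable occurring in $Q_1,\dots,Q_T$, and let $v_{i,a}$ be the vertex of $Q_i$ in part $a$. For $i\in[T]$ and $a\ne a'$ in $\Z_m$, add an internal vertex $(i,a,a')$ to part $a'$. Take $\sigma_1,\sigma_2$ from Lemma~\ref{l:perm}, let every other $\sigma_r$ be the identity, and add the edges
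\begin{align*}
 \on(i,a)&=\{v_{i,a}\}\cup\{(i,a,a'):a'\ne a\}, && a\in\Z_m,\\
 \off(i,r)&=\{(\sigma_r(i),r,0)\}\cup\{(i,a'+r,a'):a'\ne0\}, && r\in\Z_m\setminus\{0\}.
\end{align*}
Every internal vertex lies in exactly one on-edge and one off-edge. Each part now has $|\cS|$ vertices. Pad with $n-|\cS|$ isolated edges, and let $C[\cS]$ vanish exactly on the edges.

\emph{Proof of (i).} Take all edges of the direct variables equal to $1$, all on-edges of the wired variables equal to $1$, all off-edges of those equal to $0$, and the padding edges. Every equation has exactly one variable equal to $1$, so this is a perfect matching.

\emph{Proof of (ii).} Let $Z$ be the restriction of $nX$ to the edges. Define the defect of a vertex $v$ as $|1-\sum_{e\ni v}Z(e)|$. The total defect is at most $nE(X)+mn\langle C[\cS],X\rangle\le(m+1)\varepsilon n$.

Fix a wired variable. Put $z_i=Z(\on(i,0))$, and let $\Delta_i$ be the total defect of the vertices $(i,\cdot,\cdot)$. The vertex $(i,0,-r)$ joins $\on(i,0)$ to $\off(i,r)$. For $a\ne0$ there is an $r\notin\{0,a\}$, because $m\ge3$, and the vertex $(i,a,a-r)$ joins $\off(i,r)$ to $\on(i,a)$. Hence, for all $r\ne0$ and all $a$,
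\[
 |Z(\off(i,r))+z_i-1|\le\Delta_i,\qquad |Z(\on(i,a))-z_i|\le\Delta_i.
\]
The vertex $(\sigma_r(i),r,0)$ joins $\off(i,r)$ to $\on(\sigma_r(i),r)$, so $|z_i-z_{\sigma_r(i)}|\le\Delta_i+2\Delta_{\sigma_r(i)}$. By Lemma~\ref{l:perm}, a median $\bar z$ satisfies
\begin{equation}\label{e:wire}
 \sum_i\max_a|Z(\on(i,a))-\bar z|\le(1+6/h_0)\sum_i\Delta_i.
\end{equation}

For each $\iota\in\Z_m$, let $w^{(\iota)}$ give each wired variable its median and each direct variable the $Z$-weight of its $\iota$th edge. The error of $Q$ is at most the defect of $(Q,\iota)$ plus the deviations in \eqref{e:wire} of the wired occurrences in $Q$. Thus $\res(w^{(\iota)})\le c_0\varepsilon n$. The $m$ assignments read their direct variables from disjoint sets of entries of $X$, so one of them has at most $|\supp X|/m$ positive direct variables.
\end{proof}

\section{From one fractional bit to almost \texorpdfstring{$mn$}{mn} atoms}\label{s:amplify}
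This section reduces the construction of diffuse tensors to a much weaker task, which is to force at least one bit of a seed to be slightly fractional.

\subsection{Testers and a rigid gadget}
A \emph{tester} with seed length $\ell\ge2$ is a system $\cT$ of balance equations with distinguished wired \emph{inputs} $\lambda$ and $y_r^b$, for $r\in[\ell]$ and $b\in\{0,1\}$. One should think of $\lambda$ as an amount of mass, and of $y_r^b$ as the part of it for which bit $r$ equals $b$. The all-zero assignment is always a Boolean solution.

The tester \emph{accepts} $s\in\{0,1\}^\ell$ if it has a Boolean solution with $\lambda=1$ and $y_r^b=\mathbf 1[s_r=b]$. For $\Lambda\ge1$ and an integer $W\ge1$, it is \emph{$(\Lambda,W)$-rejecting} if every assignment $w\ge0$ satisfies
\begin{equation}\label{e:reject}
 \lambda\le\Lambda\Bigl(\sum_{r=1}^\ell y_r^{1-s_r}+\frac{\res(w)}W\Bigr)
 \qquad\text{for all }s\in\{0,1\}^\ell.
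\end{equation}
The minimum over $s$ of the sum in \eqref{e:reject} is $\sum_r\min\{y_r^0,y_r^1\}$. A rejecting tester therefore forces the mass to split on some bit.

The gadget that turns splitting into atoms consists of the $m$-term arithmetic progressions in $\Z_g$ with differences $0,\dots,m-1$.

\begin{lemma}[Rigidity of progressions]\label{l:rigid}
Let $g\ge m$ be prime. Consider the equations
\begin{equation}\label{e:gadget}
 \sum_{j=0}^{m-1}w_{j,\,x-aj}=1\qquad(0\le a<m,\ x\in\Z_g)
\end{equation}
in variables $w_{j,x}$, $0\le j<m$, $x\in\Z_g$. There is a constant $c_g\ge1$ such that $|w_{j,x}-w_{j,0}|\le c_g\res(w)$ for all $w$, $j$ and $x$.
\end{lemma}
\begin{proof}
For a $g$th root of unity $\omega\ne1$, let $\widehat w_j(\omega)=\sum_xw_{j,x}\omega^x$. Multiplying \eqref{e:gadget} by $\omega^x$ and summing over $x$ gives $|\sum_j\omega^{aj}\widehat w_j(\omega)|\le\res(w)$ for every $a$. The numbers $\omega^0,\dots,\omega^{m-1}$ are distinct, so the Vandermonde matrix $(\omega^{aj})_{a,j}$ is invertible. Hence $|\widehat w_j(\omega)|=O_g(\res(w))$, and Fourier inversion gives the claim.
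\end{proof}

\subsection{The amplification theorem}
\begin{theorem}[Support amplification]\label{t:amplify}
For every $\eta\in(0,1)$ there is a constant $c_1$ with the following property. Let $\cT$ be a tester with seed length $\ell$, let $W\ge1$ be an integer, and let $n\ge\ell^{c_1}(|\cT|+W)$. There is a system $\cS$ of size at most $n$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item if $\cT$ accepts some seed, then $C[\cS]$ is Monge-solvable;
\item if $\cT$ is $(\Lambda,W)$-rejecting, then $C[\cS]$ is $(\varepsilon,\eta)$-diffuse for all $\varepsilon\le(W/n)(\ell\Lambda)^{-c_1}$.
\end{enumerate}
The system consists of copies of $\cT$ and of further equations that depend only on $\eta,\ell,W,|\cT|$ and $n$.
\end{theorem}
\begin{proof}
\emph{Constants.} Put $\xi=\eta/(4m)$, and take $D,\delta,R$ and the checks from Lemma~\ref{l:code}. Choose, in this order, integers $k_0$ and $h$ and a prime $g\ge m$ such that
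\[
 m(1-1/m)^{k_0}\le\frac\xi2,\qquad
 \Pr[\operatorname{Bin}(h,\delta)<k_0]\le\frac\xi2,\qquad
 m(g-1)\ge(1-\xi)S_g,
\]
where $S_g=mg+(m-1)m2^h$. They depend only on $m$ and $\eta$.

\emph{The core.} Consider the tree whose nodes are the sequences $\nu=((r_1,b_1),\dots,(r_j,b_j))$ with $0\le j\le h$, $r_i\in[R]$ and $b_i\in\{0,1\}$. Write $\nu(r,b)$ for a child of $\nu$. Every node has a variable $\lambda_\nu$. Every non-leaf node also has variables $z_{\nu,J,\alpha}$, for each check $J$ and each $\alpha\in\{0,1\}^J$ of even weight. The \emph{control equations} are $\lambda_{\rm root}=1$ and, for every non-leaf $\nu$,
\begin{align}
 \lambda_{\nu(r,0)}+\lambda_{\nu(r,1)}&=\lambda_\nu &&(r\in[R]),\label{e:split}\\
 \sum_{\alpha:\,\alpha_r=b}z_{\nu,J,\alpha}&=\lambda_{\nu(r,b)} &&(J\text{ a check},\ r\in J,\ b\in\{0,1\}).\label{e:check}
\end{align}
Each control equation is listed $W$ times. At every non-leaf $\nu$, add a copy of $\cT$ with inputs $\lambda=\lambda_\nu$ and $y_r^b=\lambda_{\nu(r,b)}$ for $r\le\ell$, and with all other variables new. The core has size $O((2R)^h(|\cT|+RW))$.

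\emph{The gadgets.} A \emph{pattern} is a pair $(\mathbf r,\chi)$ with $\mathbf r\in[R]^h$ and $\chi:\{0,1\}^h\to\{0,\dots,m-1\}$. There are $G=R^hm^{2^h}$ patterns. A gadget with this pattern is a copy of \eqref{e:gadget} in which equation $(a,x)$ has type $a$. Its variables $w_{j,x}$ with $x\ne0$ are new direct variables, and $w_{j,0}$ is replaced by the sum
\begin{equation}\label{e:tap}
 w_{j,0}=\sum_{\mathbf b:\,\chi(\mathbf b)=j}\lambda_{(\mathbf r,\mathbf b)},
\end{equation}
where $(\mathbf r,\mathbf b)$ denotes the leaf $((r_i,b_i))_{i\le h}$. A gadget has size $S_g$ and $m(g-1)$ direct variables.

Add $W'$ gadgets of every pattern, with $W'$ as large as $|\cS|\le n$ permits. For $c_1$ large enough, the size of the core plus $GS_g$ is at most $\xi n$, and
\begin{equation}\label{e:count}
 W'GS_g\ge(1-\xi)n,\qquad W'G\ge W.
\end{equation}

\emph{Proof of (i).} Extend an accepted seed to a codeword $\bar s$. Set $\lambda_\nu=1$ if every pair $(r,b)$ in $\nu$ has $b=\bar s_r$, and $\lambda_\nu=0$ otherwise. Set $z_{\nu,J,\alpha}=\lambda_\nu\mathbf 1[\alpha=\bar s|_J]$. In the tester at $\nu$, use the accepting solution if $\lambda_\nu=1$ and the zero solution otherwise. In each gadget, exactly one of the sums \eqref{e:tap} equals $1$, and we set $w_{j,x}=w_{j,0}$. This is a Boolean solution, so Lemma~\ref{l:embed}(i) applies.

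\emph{Proof of (ii).} Define
\[
 F=2\Lambda\ell(2D)^{1+\log_2R},\qquad \theta_j=\tfrac12F^{-j},\qquad \zeta=\frac{\xi\theta_h}{2c_g}.
\]
Since $F\le\Lambda\ell^{O(1)}$, we have $c_0\varepsilon n\le\zeta W$ for $c_1$ large enough. By Lemma~\ref{l:embed}(ii), it suffices to show that every $w\ge0$ with $\res(w)\le\zeta W$ has more than $(1-4\xi)n$ positive direct variables. Fix such a $w$. Every control equation has error at most $\zeta$. Call a node of depth $j$ \emph{heavy} if $\lambda_\nu\ge\theta_j$. The root is heavy.

Let $\nu$ be a heavy node of depth $j<h$. By \eqref{e:split}, for every $r$ one of the children $\nu(r,0),\nu(r,1)$ has weight at least $(\theta_j-\zeta)/2\ge\theta_{j+1}$ and is heavy. We claim that both are heavy for more than $\delta R$ values of $r$.

Put $\varphi_r=\min_b\lambda_{\nu(r,b)}$, choose bits $s_r$ with $\lambda_{\nu(r,1-s_r)}=\varphi_r$, and let $U(\tau)=\{r:\varphi_r\ge\tau\}$. For a check $J\ni r$, let $b=1\oplus\bigoplus_{r'\in J\setminus\{r\}}s_{r'}$. Every even-weight $\alpha$ with $\alpha_r=b$ disagrees with $s$ at some $r'\in J\setminus\{r\}$. Therefore \eqref{e:check} gives
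\[
 \varphi_r\le\lambda_{\nu(r,b)}\le\sum_{r'\in J\setminus\{r\}}\varphi_{r'}+D\zeta.
\]
If $\tau\ge\zeta$ and $J\cap U(\tau)=\{r\}$, it follows that $\varphi_r<2D\tau$. By Lemma~\ref{l:code}(ii), $|U(\tau)|\le\delta R$ then implies $|U(2D\tau)|\le|U(\tau)|/2$. Suppose that $|U(\theta_{j+1})|\le\delta R$. After $1+\log_2R$ halvings the set is empty, so every $\varphi_r$ is less than $(2D)^{1+\log_2R}\theta_{j+1}$. Inequality \eqref{e:reject} for the tester at $\nu$ now gives
\[
 \lambda_\nu\le\Lambda\Bigl(\sum_{r\le\ell}\varphi_r+\zeta\Bigr)<F\theta_{j+1}=\theta_j.
\]
This contradicts heaviness and proves the claim.

Choose a pattern uniformly at random, and reveal $r_1,\dots,r_h$ in order. After $j$ steps, count the heavy nodes among the $2^j$ nodes with positions $r_1,\dots,r_j$. This count starts at $1$ and never decreases. By the claim, it increases at each step with conditional probability at least $\delta$. Hence at least $k_0$ leaves $(\mathbf r,\mathbf b)$ are heavy, except with probability $\xi/2$. The random map $\chi$ then takes all $m$ values on these leaves, except with probability $\xi/2$. Thus all $m$ sums \eqref{e:tap} are at least $\theta_h$ in at least a $1-\xi$ fraction of the gadgets.

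There are at least $W$ gadgets, so at most a $\xi$ fraction of them have total error above $\zeta/\xi=\theta_h/(2c_g)$. By Lemma~\ref{l:rigid}, in at least a $1-2\xi$ fraction of the gadgets every direct variable is at least $\theta_h/2$. By \eqref{e:count} and the choice of $g$, the number of positive direct variables is at least
\[
 (1-2\xi)W'G\,m(g-1)\ge(1-2\xi)(1-\xi)^2n>(1-4\xi)n.\qedhere
\]
\end{proof}

\subsection{Hardness of approximating the sparsest optimal coupling}
A tester only has to detect one violated constraint, so the classical consequence needs no PCP theorem.

\begin{theorem}[Basic solutions give the best approximation ratio]\label{t:np}
For every fixed $m\ge3$ and $\eta\in(0,1)$, the problem $\Gap(0,\eta)$ is NP-hard when $C$ is given explicitly. Consequently, it is NP-hard to find an optimal coupling whose number of atoms is within a factor $m-\eta$ of the minimum. The factor $m$ is achievable in polynomial time.
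\end{theorem}
\begin{proof}
Take a 3-CNF formula on $\ell$ variables, with three distinct variables in each clause. For the clause $\bigvee_{i=1}^3[s_{r_i}=b_i]$, introduce six new variables and the equations
\[
 z_1+z_2+z_3=\lambda,\qquad z_i+z_i'=y_{r_i}^{b_i}\quad(i=1,2,3).
\]
The resulting tester accepts every satisfying assignment. If $s$ falsifies a clause, the four equations of that clause give $\lambda\le\sum_ry_r^{1-s_r}+\res(w)$. An unsatisfiable formula therefore gives a $(1,1)$-rejecting tester.

Apply Theorem~\ref{t:amplify} with $W=1$ and the least admissible $n$. At $\varepsilon=0$ the value of $c_0$ is irrelevant, so Lemma~\ref{l:embed} may use cyclic shifts. The reduction then runs in deterministic polynomial time. A factor-$(m-\eta)$ algorithm returns a zero-cost coupling with at most $(m-\eta)n$ atoms on Monge-solvable tensors, and no such coupling exists for diffuse ones. Finally, a basic optimal solution has at most $mn-m+1$ atoms~\cite[Lemma~3.2]{ASA26}, and every coupling has at least $n$.
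\end{proof}

\section{Quantum lower bounds}\label{s:quantum}
We now build testers whose seeds have polylogarithmic length and whose direct variables depend on almost $N$ hidden bits. For such seeds, Theorem~\ref{t:amplify} increases the size by only a polylogarithmic factor.

\subsection{Parities planted at random locations}
Let $\mathcal P$ be a family of pairwise disjoint $k$-element subsets of a finite set $\mathcal D$. Call $S\subseteq\mathcal D$ \emph{bad} if it contains at least $k/2$ elements of some member of $\mathcal P$, and \emph{good} otherwise.

\begin{lemma}[Indistinguishability of planted parities]\label{l:plant}
Let $\mathcal P$ be random, and suppose that each fixed $S$ with $|S|\le q$ is bad with probability at most $\vartheta$. Let $f:\mathcal D\to\{0,1\}$ be either uniform, or uniform subject to having even parity on each member of $\mathcal P$. The acceptance probabilities of a $q$-query quantum algorithm in the two cases differ by at most $4q^2\sqrt\vartheta$.
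\end{lemma}
\begin{proof}
Use phase queries $O|i,z\rangle=(-1)^{f(i)}|i,z\rangle$, with an extra index on which $O$ acts trivially. The state after $j$ queries is $\psi_j=OU_j\psi_{j-1}$, where $\psi_0$ and the unitaries $U_j$ do not depend on $f$. Regard states as vector-valued functions of $f$, and expand them in the basis $\chi_S(f)|i,z\rangle$, where $\chi_S(f)=(-1)^{\sum_{i'\in S}f(i')}$. The involution $O$ permutes this basis, replacing $S$ by $S\triangle\{i\}$. Thus $\psi_j$ involves only sets of size at most $j$.

Fix $\mathcal P$. Let $\|\cdot\|_{\rm u}$ and $\|\cdot\|_{\rm p}$ be the root-mean-square lengths under the uniform and planted distributions. Both are preserved by $O$ and $U_j$. Let $\Pi$ delete the terms with bad $S$. It commutes with $U_j$ and is an orthogonal projection for $\|\cdot\|_{\rm u}$. If $S\ne S'$ are good, then $S\triangle S'$ is nonempty and contains no member of $\mathcal P$, so $\chi_S\chi_{S'}$ has mean zero under both distributions. Hence
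\begin{equation}\label{e:isometry}
 \Pi\phi=\phi\quad\Longrightarrow\quad\|\phi\|_{\rm p}=\|\phi\|_{\rm u}.
\end{equation}

Define truncated states and discarded parts by
\[
 \phi_0=\psi_0,\qquad\phi_j=\Pi OU_j\phi_{j-1},\qquad d_j=(I-\Pi)OU_j\phi_{j-1}.
\]
The operator $O(I-\Pi)O$ is diagonal in our basis, so $Od_j$ is obtained by deleting terms from $U_j\phi_{j-1}$. It therefore involves only good sets, and \eqref{e:isometry} gives $\|d_j\|_{\rm p}=\|d_j\|_{\rm u}$. Since $\psi_j-\phi_j=OU_j(\psi_{j-1}-\phi_{j-1})+d_j$, both lengths of $\psi_q-\phi_q$ are at most $\sum_j\|d_j\|_{\rm u}$.

Let $\epsilon_j=\|(I-\Pi)\psi_j\|_{\rm u}$. We have
\begin{align*}
 \psi_j-\phi_j&=(I-\Pi)\psi_j+\Pi OU_j(\psi_{j-1}-\phi_{j-1}),\\
 d_j&=(I-\Pi)\psi_j-(I-\Pi)OU_j(\psi_{j-1}-\phi_{j-1}).
\end{align*}
By induction, $\|\psi_j-\phi_j\|_{\rm u}$ and $\|d_j\|_{\rm u}$ are at most $\epsilon_1+\dots+\epsilon_j$.

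Let $P$ be the final accepting projector. By \eqref{e:isometry}, $\|P\phi_q\|_{\rm p}=\|P\phi_q\|_{\rm u}$. So $\|P\psi_q\|_{\rm p}$ and $\|P\psi_q\|_{\rm u}$ differ by at most $2q\sum_j\epsilon_j$. Their squares are the acceptance probabilities, which differ by at most $4q\sum_j\epsilon_j$. Finally, the function $\psi_j$ does not depend on $\mathcal P$, so Parseval's identity gives $\mathbb E_{\mathcal P}\,\epsilon_j^2\le\vartheta$. Averaging over $\mathcal P$ proves the lemma.
\end{proof}

\subsection{Testing parities along selected matchings}
A \emph{selector} consists of finite sets $B$ and $\Omega$, integers $t,\ell\ge2$, and $k=4t+2$ \emph{layers} $H_1,\dots,H_k\subseteq\Omega^m$. For every seed $s\in\{0,1\}^\ell$, layer $j$ and mode $a$, it has an injection $\pi^s_{j,a}:B\to\Omega$, with image $A^s_{j,a}$, such that
\[
 e_j^s(x)=\bigl(\pi^s_{j,1}(x),\dots,\pi^s_{j,m}(x)\bigr)\in H_j\qquad(x\in B).
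\]
Thus a seed selects a matching $e_j^s(B)$ in every layer. We require four properties, with parameters $\beta,\Gamma,M\ge1$.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item \emph{Chaining.} The map $\pi^s_{1,1}$ does not depend on $s$, and $\pi^s_{j+1,1}=\pi^s_{j,2}$ for $j<k$.
\item \emph{Locality.} The seed is divided into blocks $s^{(i)}$ of $\beta$ bits. There are sets $\Sigma_{i,j,a,v}\subseteq\{0,1\}^\beta$ such that $v\in A^s_{j,a}$ if and only if $s^{(i)}\in\Sigma_{i,j,a,v}$ for every $i$.
\item \emph{Stability.} For all $s$ and $j$, all $\lambda\ge0$, and all $Y\in\mathbb R_{\ge0}^{H_j}$,
\[
 Y\bigl(H_j\setminus e_j^s(B)\bigr)\le\Gamma\sum_{a=1}^m\bigl\|\proj_a(Y)-\lambda\mathbf 1_{A^s_{j,a}}\bigr\|_1.
\]
\item \emph{Spread.} Let $x\in B$, and let $J\subseteq\{2,\dots,k\}$ have $t$ elements, no two consecutive. For uniform $s$, the tuple $(e_j^s(x))_{j\in J}$ takes each value with probability at most $M^{-t}$.
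\end{enumerate}
For $f:[k]\times\Omega^m\to\{0,1\}$, define the running parities
\[
 b_0^s(x)=0,\qquad b_j^s(x)=b_{j-1}^s(x)\oplus f\bigl(j,e_j^s(x)\bigr).
\]

The tester $\cT_f$ routes mass through the layers, entering each layer at mode $1$ and leaving at mode $2$, and records the running parity. A \emph{port} is a tuple $(j,a,v,b)\in[k]\times[m]\times\Omega\times\{0,1\}$, and it has a load variable $u_{j,a,v,b}$. For $e=(v_1,\dots,v_m)\in H_j$ and $b\in\{0,1\}$, there is a direct variable $Y_{j,e,b}$. It \emph{uses} the port $(j,2,v_2,b\oplus f(j,e))$ and the ports $(j,a,v_a,b)$ for $a\ne2$. There is also a variable $z_{i,\alpha}$ for each block $i$ and each assignment $\alpha$ to its bits. The equations are as follows.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item For each port $(j,a,v,b)$, an equation of type $a$ says that the direct variables using it sum to $u_{j,a,v,b}$.
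\item The load $u_{1,1,v,b}$ equals $\lambda$ if $v\in A_{1,1}$ and $b=0$, and equals $0$ otherwise. Moreover, $u_{j+1,1,v,b}=u_{j,2,v,b}$ for $j<k$, and $u_{k,2,v,1}=0$.
\item For each block $i$, $\sum_\alpha z_{i,\alpha}=\lambda$. For each bit $r$ of the block and each $b$, $\sum_{\alpha:\alpha_r=b}z_{i,\alpha}=y_r^b$. Each of these equations is listed $|\Omega|$ times.
\item For all $i,j,a,v$, with a new slack variable $z'$ each time,
\[
 u_{j,a,v,0}+u_{j,a,v,1}+z'=\sum_{\alpha\in\Sigma_{i,j,a,v}}z_{i,\alpha}.
\]
\end{enumerate}
The size of $\cT_f$ is $O(k\ell2^\beta|\Omega|)$ and does not depend on $f$.

\begin{lemma}[The parity tester]\label{l:tester}
If $b_k^s(x)=0$ for all $x\in B$, then $\cT_f$ accepts $s$. If every seed $s$ has $b_k^s(x)=1$ for at least $|B|/4$ points $x$, then $\cT_f$ is $(\Lambda,|\Omega|)$-rejecting with $\Lambda=24mk\Gamma|\Omega|/|B|$.
\end{lemma}
\begin{proof}
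For the first claim, set $z_{i,\alpha}=\mathbf 1[\alpha=s^{(i)}]$. Set $Y_{j,e,b}=1$ if $(e,b)=(e_j^s(x),b_{j-1}^s(x))$ for some $x$, and $0$ otherwise. Define the loads by (T1). They satisfy (T2) by (S1) and the hypothesis. By injectivity, $u_{j,a,v,0}+u_{j,a,v,1}=\mathbf 1[v\in A^s_{j,a}]$, so (S2) provides Boolean slacks in (T4).

For the second claim, fix $s$ and $w\ge0$, and put
\[
 \rho=\res(w),\qquad\Delta=|\Omega|\sum_ry_r^{1-s_r}+\rho,\qquad Y_j(e)=Y_{j,e,0}+Y_{j,e,1}.
\]
The errors of the distinct equations in (T3) sum to at most $\rho/|\Omega|$. Hence, for each block,
\[
 \sum_\alpha z_{i,\alpha}\le\lambda+\frac\Delta{|\Omega|},\qquad
 \sum_{\alpha\ne s^{(i)}}z_{i,\alpha}\le\frac\Delta{|\Omega|}.
\]
By (S2), each $(j,a,v)$ has a block $i$ for which the right side of (T4) is at most $\lambda\mathbf 1[v\in A^s_{j,a}]+\Delta/|\Omega|$. Together with (T1), this shows that the positive entries of $\proj_a(Y_j)-\lambda\mathbf 1_{A^s_{j,a}}$ sum to at most $\Delta+\rho\le2\Delta$. Summing (T1) and (T2) from the first layer onward gives $\|Y_j\|_1\ge\lambda|B|-\rho$, so the negative entries have total magnitude at most $3\Delta$. By (S3),
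\begin{equation}\label{e:stray}
 Y_j\bigl(H_j\setminus e_j^s(B)\bigr)\le5m\Gamma\Delta.
\end{equation}

Let $B'=\{x:b_k^s(x)=1\}$, and follow the mass that starts in $B'$:
\[
 P_j=\sum_{x\in B'}u_{j,\,1,\,\pi^s_{j,1}(x),\,b^s_{j-1}(x)},\qquad
 P_j'=\sum_{x\in B'}u_{j,\,2,\,\pi^s_{j,2}(x),\,b^s_j(x)}.
\]
The port of $x$ in $P_j$ is used by exactly one direct variable whose edge is in $e_j^s(B)$, and that variable also uses the port of $x$ in $P_j'$. Up to the errors in (T1), \eqref{e:stray} therefore gives $P_j'\ge P_j-5m\Gamma\Delta$. Up to the errors in (T2), we have $P_1=\lambda|B'|$, $P_{j+1}=P_j'$ and $P_k'=0$. No equation is used twice in this chain, so
\[
 \lambda|B|/4\le\lambda|B'|\le5mk\Gamma\Delta+\rho\le6mk\Gamma\Delta.
\]
This is \eqref{e:reject} with the stated parameters.
\end{proof}

\begin{proposition}[From selectors to query lower bounds]\label{p:selector}
For every $\eta\in(0,1)$ there is a constant $c_2$ with the following property. Suppose that a selector satisfies
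\[
 |B|\ge8\ell+24,\qquad n\ge k2^\beta\ell^{c_2}|\Omega|,\qquad
 \varepsilon\le\frac{|\Omega|}n\Bigl(\frac{k\ell\Gamma|\Omega|}{|B|}\Bigr)^{-c_2}.
\]
Then $\Gap(\varepsilon,\eta)$ on $[n]^m$ requires $\Omega(MN^{-5/t})$ quantum queries.
\end{proposition}
\begin{proof}
Apply Theorem~\ref{t:amplify} to $\cT_f$ with $W=|\Omega|$, and call the resulting tensor $C_f$. For $c_2$ large enough, its conditions on $n$ and $\varepsilon$ hold with $\Lambda$ as in Lemma~\ref{l:tester}.

In the construction of Lemma~\ref{l:embed}, only the edges of the variables $Y_{j,e,b}$ depend on $f$. An entry that could be such an edge determines $j$, $e$ and the parity labels of the ports, and is then decided by the single bit $f(j,e)$. So one query to $C_f$ is simulated by $O(1)$ queries to $f$. A solver for $\Gap(\varepsilon,\eta)$ thus becomes an algorithm making some number $q$ of queries to $f$. Let it accept when the answer is ``Monge-solvable''.

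Choose $s$ uniformly, and let $\mathcal P$ consist of the sets $\{(j,e_j^s(x)):j\in[k]\}$ for $x\in B$. They are disjoint by injectivity. Under the planted distribution, $\cT_f$ accepts $s$, so the algorithm accepts with probability at least $2/3$. Under the uniform distribution, the bits $b_k^s(x)$, $x\in B$, are independent and uniform for each fixed $s$. By Hoeffding's inequality and a union bound over seeds, $C_f$ is diffuse except with probability $2^\ell e^{-|B|/8}<1/20$. The two acceptance probabilities therefore differ by more than $1/4$.

A bad set contains $2t+1$ of the pairs $(j,e_j^s(x))$ for some $x$. At least $2t$ of these have $j\ge2$, and at least $t$ of those have indices $j$ of the same parity. By (S4), a fixed set of size at most $q$ is bad with probability at most
\[
 \vartheta=|B|\,2^k(q/M)^t\le n(32q/M)^t.
\]
Property (S4) also implies $M\le|\Omega|^m\le N$. If $q\le MN^{-5/t}/32$, then Lemma~\ref{l:plant} bounds the difference by $4N^2\sqrt{nN^{-5}}\le4/n$. This is less than $1/4$, since $n\ge2k\ge20$, which is a contradiction.
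\end{proof}

\subsection{Two selectors}
Inverse-polylogarithmic accuracy requires matchings that cover a large part of $\Omega$. We obtain them from translations of a box.

\begin{lemma}[Translation selector]\label{l:translate}
Fix integers $p\ge6$ and $t\ge2$. For every sufficiently large integer $L$ and every integer $1\le d\le L/p$, there is a selector with
\[
 |B|=L^{(p+1)pd},\qquad|\Omega|\le3|B|,\qquad 2^\beta,\ \ell,\ \Gamma\le L^{O(1)},\qquad M=|B|^{(pm-15)/(p+1)}.
\]
The implied constant depends only on $m$, $p$ and $t$.
\end{lemma}
\begin{proof}
Put $K=L^p$ and
\[
 B=\{0,\dots,KL-1\}^{pd},\qquad\Omega=\{0,\dots,KL+K-1\}^{pd}.
\]
Then $|\Omega|/|B|=(1+1/L)^{pd}\le3$. For a tuple of vectors, write $\operatorname{sq}(v_1,\dots,v_m)=\sum_{a\ge2}\|v_a-v_1\|_2^2$.

Let $\mathcal V$ be the set of $k\times m$ arrays $\alpha$ with entries in $\{0,\dots,K-1\}^p$ such that $\alpha_{1,1}=0$ and $\alpha_{j+1,1}=\alpha_{j,2}$ for $j<k$. The vector of the values of $\operatorname{sq}$ on the $k$ rows takes at most $(mpK^2)^k$ values. It is therefore constant, say $(\varrho_1,\dots,\varrho_k)$, on some $\mathcal V'\subseteq\mathcal V$ whose size is a power of two and satisfies
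\begin{equation}\label{e:density}
 2^\beta=|\mathcal V'|\ge\frac{|\mathcal V|}{2(mpK^2)^k}\ge|\mathcal V|\,K^{-15t}.
\end{equation}
Identify $\{0,1\}^\beta$ with $\mathcal V'$, and let a seed consist of $d$ such blocks. Since $|\mathcal V|=K^{pk(m-1)}$, we have $\beta\ge2$, and both $2^\beta$ and $\ell=d\beta$ are $L^{O(1)}$. Concatenating the $(j,a)$ entries of the blocks gives vectors $s_{j,a}\in\{0,\dots,K-1\}^{pd}$. Define
\[
 \pi^s_{j,a}(x)=x+s_{j,a},\qquad H_j=\{e\in\Omega^m:\operatorname{sq}(e)=d\varrho_j\}.
\]
Then $e_j^s(x)\in H_j$ and (S1) holds. Membership in a translated box is decided coordinate by coordinate, which gives (S2).

For (S3), fix $s$ and $j$, and put $\tau_a=s_{j,a}-s_{j,1}$. Define the potentials
\[
 \Phi_1(v)=2\sum_{a\ge2}\langle\tau_a,v-s_{j,1}\rangle,\qquad
 \Phi_a(v)=-2\langle\tau_a,v-s_{j,a}\rangle\quad(a\ge2).
\]
They are bounded in absolute value by $4mK^2L^2$ on $\Omega$. For $e=(v_1,\dots,v_m)\in H_j$, both $\operatorname{sq}(e)$ and $\sum_{a\ge2}\|\tau_a\|_2^2$ equal $d\varrho_j$. Consequently,
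\begin{equation}\label{e:dual}
 \sum_{a=1}^m\Phi_a(v_a)=2d\varrho_j-2\sum_{a\ge2}\langle\tau_a,v_a-v_1\rangle=\sum_{a\ge2}\|v_a-v_1-\tau_a\|_2^2.
\end{equation}
Summing \eqref{e:dual} over the selected edges gives $\sum_a\langle\Phi_a,\mathbf 1_{A^s_{j,a}}\rangle=0$. Let $\mathcal E$ be the sum of norms in (S3). Summing \eqref{e:dual} with weights $Y(e)$ gives
\[
 \sum_{e\in H_j}Y(e)\sum_{a\ge2}\|v_a-v_1-\tau_a\|_2^2
 =\sum_a\bigl\langle\Phi_a,\proj_a(Y)-\lambda\mathbf 1_{A^s_{j,a}}\bigr\rangle\le4mK^2L^2\mathcal E.
\]
The inner sum is a nonnegative integer, so the edges on which it is nonzero have mass at most $4mK^2L^2\mathcal E$. An unselected edge on which it vanishes has $v_1\notin A^s_{j,1}$, and such edges have mass at most $\mathcal E$. Thus (S3) holds with $\Gamma=5mK^2L^2$.

For (S4), first draw the blocks uniformly from $\mathcal V$. Rows $j\ge2$, no two of them consecutive, are then independent and uniform. So $(e_j^s(x))_{j\in J}$ takes each value with probability at most $K^{-pmdt}$. By \eqref{e:density}, drawing the blocks from $\mathcal V'$ instead multiplies probabilities by at most $K^{15dt}$. Hence (S4) holds with $M=K^{(pm-15)d}$, which is the stated value.
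\end{proof}

At inverse-polynomial accuracy, much smaller matchings suffice, and the polynomial loss in $M$ can be avoided.

\begin{lemma}[Point selector]\label{l:point}
For all integers $L\ge2$ and $1\le d\le L$, there is a selector with $t=L$, $|B|=L^3$, $|\Omega|=2^dL^3$, $\ell=O(L^2)$, $\beta=\Gamma=1$ and $M=2^{dm}$.
\end{lemma}
\begin{proof}
Let $B=[L^3]$ and $\Omega=\{0,1\}^d\times B$. Let $H_j$ consist of the tuples whose $m$ vertices have the same $B$-coordinate. The seed lists strings $s_{j,a}\in\{0,1\}^d$ for $j\in[k]$ and $a\ge2$. Put $s_{1,1}=0$, $s_{j+1,1}=s_{j,2}$ and $\pi^s_{j,a}(x)=(s_{j,a},x)$. Properties (S1) and (S2) are immediate. Every unselected edge has a vertex outside the corresponding $A^s_{j,a}$, which gives (S3). The edges in (S4) determine $dmt$ distinct seed bits.
\end{proof}

\subsection{The sparsity threshold}
\begin{theorem}[Quantum lower bound for $\Gap$]\label{t:main}
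Fix $m\ge3$, $\eta\in(0,1)$ and $\gamma\in(0,1/2)$. There is a constant $c$ such that, for all sufficiently large $n$, the quantum query complexity of $\Gap(\varepsilon,\eta)$ is
\begin{enumerate}[label=(\roman*),nosep]
\item $\Omega(N^{1-\gamma})$ if $\varepsilon\le(\log n)^{-c}$;
\item $\Omega(N/(\log n)^{c})$ if $\varepsilon\le n^{-c}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L=\lceil\log_2n\rceil$. For (i), choose constants $p$ and $t$ with
\[
 \frac{pm-15}{p+1}-\frac{5m}t>m(1-\gamma),
\]
and use Lemma~\ref{l:translate}. There is a constant $c_3$ with $3k2^\beta\ell^{c_2}\le L^{c_3}$ for all $d\le L/p$. Take the largest $d$ with $|B|\le nL^{-c_3}$. Then $1\le d\le L/p$ and $|B|\ge nL^{-O(1)}$. The first two hypotheses of Proposition~\ref{p:selector} hold, and its bound on $\varepsilon$ is $L^{-O(1)}$. The resulting lower bound is
\[
 \Omega(MN^{-5/t})=n^{(pm-15)/(p+1)-5m/t-o(1)}=\Omega(N^{1-\gamma}).
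\]

For (ii), use Lemma~\ref{l:point}. There is a constant $c_4$ with $2k\ell^{c_2}L^3\le L^{c_4}$ for all $d\le L$. Take the largest $d$ with $2^d\le nL^{-c_4}$. The first two hypotheses of Proposition~\ref{p:selector} again hold, and its bound on $\varepsilon$ is $n^{-O(1)}$. Since $N^{5/t}\le2^{5m}$, the lower bound is $\Omega(2^{dm})=\Omega(NL^{-mc_4})$.
\end{proof}

\begin{corollary}[Threshold at $mn$ atoms]\label{c:threshold}
Let $m,\eta,\gamma,c$ be as in Theorem~\ref{t:main}, let $n$ be a sufficiently large power of two, and let $\varepsilon=(\log n)^{-c}$. Consider the task of listing a coupling of cost at most $\varepsilon$ for a Monge-solvable tensor.
\begin{enumerate}[label=(\roman*),nosep]
\item If $mn-m+1$ atoms are allowed, then $\widetilde O(\sqrt{Nn})$ quantum queries suffice.
\item If only $(m-\eta)n$ atoms are allowed, then $\Omega(N^{1-\gamma})$ quantum queries are necessary, even if the output may have marginal error $\varepsilon$.
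\end{enumerate}
For $\varepsilon\le n^{-c}$, the task in (ii) has quantum query complexity $\widetilde\Theta(N)$.
\end{corollary}
\begin{proof}
Part (i) is due to Augustino et al.~\cite[Theorem~5.3 and Proposition~5.4]{ASA26}. For dyadic marginals and costs in $[0,1]$, they list an exactly feasible additive-$\varepsilon$ coupling with at most $mn-m+1$ atoms, using $\widetilde O(m^4\sqrt{Nn}\,\varepsilon^{-3})$ queries. This is the only place where $n$ needs to be a power of two.

For the lower bounds, run the listing algorithm on an instance of $\Gap(\varepsilon,\eta)$. Check the length and the marginals of the list, and compute its cost with at most $mn$ further queries. These checks pass with probability at least $2/3$ on Monge-solvable tensors and never pass on diffuse ones. Since $mn=o(N^{1-\gamma})$, Theorem~\ref{t:main} gives both bounds. Reading all $N$ entries solves the task exactly.
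\end{proof}

\begin{corollary}[Hypergraph matching]\label{c:matching}
Fix $m\ge3$ and $\gamma\in(0,1/2)$. Deciding whether an $m$-partite $m$-uniform hypergraph with parts of size $n$ has a perfect matching takes $\widetilde\Theta(n^m)$ quantum edge queries. For some constant $c$, estimating its maximum matching size within $n/(\log n)^c$ takes $\Omega(n^{m(1-\gamma)})$ quantum edge queries.
\end{corollary}
\begin{proof}
A matching with at least $(1-\varepsilon)n$ edges extends to a Monge coupling of cost at most $\varepsilon$. An $(\varepsilon,1/2)$-diffuse tensor therefore has no such matching, and an estimate within $\varepsilon n/2$ solves $\Gap(\varepsilon,1/2)$. Apply Theorem~\ref{t:main}.
\end{proof}

\section{Comparison with existing lower bounds}\label{s:comparison}
The closest result is the $\widetilde\Omega(\sqrt{Nn})$ bound of Augustino et al.~\cite[Theorem~7.1]{ASA26} for lists with $n\operatorname{polylog}(n)$ atoms. It holds already at constant accuracy and comes from the need to find $\Theta(n)$ zero entries. To our knowledge, no larger bound was known for shorter lists, even for Monge couplings. For perfect matching, $\sqrt{Nn}$ is also the limit of the positive-weight adversary method, because certificates have size $n$~\cite{Zha05,SS06}. For $m=2$ that limit is the true complexity, by the $\widetilde O(n^{3/2})$ algorithms of Blikstad et al.~\cite{BBEMN22} for bipartite graphs and of Lu et al.~\cite{LRLT26} for general graphs.

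Other problems with short certificates are known to need almost all of their input. Examples are $k$-sum for large $k$~\cite{BS13}, its block version~\cite{ABK16}, and some subgraph detection problems~\cite{GZ26}. A result about approximate transport needs more, since the hard condition must affect an $\varepsilon$ fraction of the mass. Apers et al.~\cite{AMSS24} prove maximal quantum lower bounds for robust NP-hard properties such as Hamiltonicity, but in the bounded-degree model, where the input has only $O(n)$ entries. The translation selector provides robustness together with $N^{1-\gamma}$ relevant entries. Selecting one of many large matchings in a dense graph is an idea from streaming and communication lower bounds based on Ruzsa--Szemer\'edi graphs~\cite{GKK12,AMS12}.

Belovs and Rosmanis~\cite{BR18} hide many sum constraints behind random shifts, and prove an $\Omega(n^{1/3})$ bound for three shifted rows of length $n$. The isometry \eqref{e:isometry} appears for triples in their Claim~7(c). Lemma~\ref{l:plant} combines it with query-by-query truncation in the Fourier basis, in the spirit of Zhandry~\cite{Zha19}. The lemma loses polynomial factors in $q$, which become negligible for long parities.

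On the classical side, finding an optimal coupling with exactly $n$ atoms is NP-hard by reduction from three-dimensional matching; see~\cite{AB21}. Borgwardt and Patterson~\cite{BP19} prove this even for barycenters in the plane. A coupling with $(1+\xi)n$ atoms contains a matching of size $(1-\xi)n$, so gap hardness of matching~\cite{Pet94} excludes some approximation factor above $1$. That argument cannot go beyond the factor $2$. A small constant factor is also hard for two marginals when one may be nonuniform~\cite[Corollary~6.2]{MEC26}. Theorem~\ref{t:np} gives the exact factor for $m\ge3$ uniform marginals. The tree in its proof is modeled on the conditioning step of lift-and-project methods~\cite{LS91}. The idea of obtaining a gap in support size without the PCP theorem is related to the combinatorial gap theorem of Barto and Kozik~\cite{BK22}.

\section{Discussion and limitations}\label{s:discussion}
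For three or more marginals, the support size of a basic solution is also a computational boundary. At $mn-m+1$ atoms, linear programming and the $\widetilde O(\sqrt{Nn})$ quantum algorithm both apply. Any constant fraction below it, the problem is NP-hard and has almost no quantum query speedup, even when $n$ atoms would suffice. For two uniform marginals there is no such boundary, because basic solutions are already Monge couplings.

Our bounds do not cover constant accuracy. The exponent $c$ in Theorem~\ref{t:main} is large, and it grows as $\gamma$ or $\eta$ decreases. Both the stability constant of the translation selector and the amplification step lose polylogarithmic factors, so constant accuracy would need new ideas in both places. We also leave open lists of $mn-o(n)$ atoms, growing $m$, and two nonuniform marginals. Finally, the hard tensors are unstructured, and we do not know whether the factor $m$ in Theorem~\ref{t:np} remains optimal for the barycenter cost.

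\end{document}
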